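# Doubly exponential complexity of the unaveraged self-adaptive Halpern subgradient extragradient method for monotone problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Yang and Liu proved that a Halpern subgradient extragradient method with a self-adaptive step size converges strongly to a common solution of an equilibrium problem and a fixed point problem, provided its averaging weights stay away from zero. We determine the cost of dropping this condition when the mapping is nonexpansive and the anchor weights are $1/(n+2)$. Strong convergence survives. However, for Lipschitz-type bifunctions that are monotone on the feasible set, the best fixed point residual among the first $n$ unaveraged iterates has dimension-free worst-case order exactly $(\log\log n)^{-1/2}$. Here the initial step times the Lipschitz-type constants is bounded by a fixed, sufficiently large number. The step size rule is responsible for the second logarithm. If the steps approach their limit at rate $n^{-s}$, the order is unchanged for $s<1/2$ and becomes $(\log n)^{-1/2}$ for $s\ge1/2$. On our doubly exponential examples, a suitable constant step gives a polynomial rate.

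**Keywords** Equilibrium problems · Subgradient extragradient method · Self-adaptive step size · Halpern iteration · Lower bounds

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:H\times H\to\mathbb R$ and $S:H\to H$ be given. We study the problem of finding $x\in C$ with
$$f(x,y)\ge0\quad\forall y\in C,\qquad Sx=x. \tag{1}$$
The first condition is the equilibrium problem [2], with solution set $EP(f)$. We write $F(S)$ for the fixed point set of $S$ and $\Omega=EP(f)\cap F(S)$.

Building on the extragradient methods in [3–5], Yang and Liu [1] solved (1) without knowing the Lipschitz-type constants of $f$. Their method takes a subgradient extragradient step from $x_n$ to $z_n$, with a self-adaptive step size $\lambda_n$, and sets
$$x_{n+1}=\beta_nz_n+(1-\beta_n)S\big(\alpha_nx_0+(1-\alpha_n)z_n\big).$$
Their theorem requires $\beta_n\in[a,b]\subset(0,1)$.

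For nonexpansive $S$, one might expect that averaging can be omitted and that adaptivity costs little. Halpern's iteration with $\alpha_n=1/(n+2)$ converges without averaging [8] and has residual $O(1/n)$ [9]. Rates of this order hold for several variants [10,11] and for an anchored extragradient method [12]. For a single monotone Lipschitz variational inequality, an adaptive extragradient method has last-iterate rate $o(n^{-1/2})$ [13]. These results do not cover (1), because an extragradient step need not be nonexpansive (compare [14]). Unaveraged schemes for (1), with the anchor applied after $S$, were studied by Zeng and Yao [6] and Anh [7]. Their strong convergence theorems assume $\|x_{n+1}-x_n\|\to0$ and give no rate.

Our aim is to find how far the theorem of [1] extends in this direction. Take $S$ nonexpansive and $\alpha_n=1/(n+2)$. We first show that strong convergence holds for all $\beta_n\in[0,b]$. Next, let $f$ be monotone on $C$ and continuous there in its first variable. The worst-case number of iterations needed to reach $\|x_n-Sx_n\|\le\epsilon\operatorname{dist}(x_0,\Omega)$ is as follows.

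| Averaging | Step sizes | Iterations |
|---|---|---|
| $\beta_n\in[a,b]$ | self-adaptive | $O(a^{-1}\epsilon^{-2})$ |
| $\beta_n=0$ | converging at rate $n^{-s}$, $s\ge1/2$ | $\exp(\Theta(\epsilon^{-2}))$ |
| $\beta_n=0$ | self-adaptive, even if converging at rate $n^{-s}$, $s<1/2$ | $\exp(\exp(\Theta(\epsilon^{-2})))$ |

The dimension is unrestricted, and $\lambda_0$ times the Lipschitz-type constants is bounded by a fixed, sufficiently large number. The last row is the main result, and the other two serve for comparison. Its examples are variational inequalities on a hyperplane. Their step sizes decrease by less than four percent in total, and a suitable constant step reaches the same accuracy on them in $O(\epsilon^{-16})$ iterations.

Section 2 fixes the assumptions. Section 3 proves convergence and the upper bounds, and Sect. 4 constructs the examples.

## 2 Preliminaries

**Definition 2.1** The bifunction $f$ is *monotone* on $C$ if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$. It is *pseudomonotone* on $C$ if, for $x,y\in C$, $f(x,y)\ge0$ implies $f(y,x)\le0$.

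We use the four conditions of [1] and one more.

- (A1) $f$ is pseudomonotone on $C$, and $f(x,x)=0$ on $C$.
- (A2) $f(x,z)-f(x,y)-f(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2$ on $H$, for some $c_1,c_2>0$.
- (A3) Each $f(x,\cdot)$ is convex and subdifferentiable on $H$.
- (A4) $f$ is jointly weakly sequentially continuous on $H\times C$.
- (M) $f$ is monotone on $C$, and $f(\cdot,y)$ is continuous on $C$ for each $y\in C$.

**Remark 2.1** Let $A$ be $L$-Lipschitz on $H$ and monotone on $C$. Then $f(x,y)=\langle Ax,y-x\rangle$ satisfies (A1)–(A3) and (M), with $c_1=c_2=L/2$. It also satisfies (A4) if $\dim H<\infty$.

**Lemma 2.1** *Under (A1)–(A3), $EP(f)=\{q\in C:f(y,q)\le0\ \forall y\in C\}$. This set is closed and convex.*

*Proof* Pseudomonotonicity gives one inclusion. Let $q$ belong to the right-hand side, let $y\in C$, and put $v=q+t(y-q)$ with $0<t\le1$. Then
$$0=f(v,v)\le f(v,q)+f(q,v)+(c_1+c_2)\|v-q\|^2\le tf(q,y)+O(t^2).$$
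Hence $f(q,y)\ge0$. Finally, each $f(y,\cdot)$ is convex and lower semicontinuous by (A3). □

**Lemma 2.2** [17] *Assume (A1), (A3) and (M), and let $\lambda>0$. For each $p\in H$ there is a unique $q=\mathcal Jp\in C$ such that $\lambda f(q,y)\ge\langle p-q,y-q\rangle$ for all $y\in C$. Moreover, $F(\mathcal J)=EP(f)$ and*
$$\|\mathcal Jp-\mathcal Jp'\|^2+\|(p-\mathcal Jp)-(p'-\mathcal Jp')\|^2\le\|p-p'\|^2.$$

**Lemma 2.3** [18, Theorem 331] *If $a_k\ge0$, then $\sum_{n\ge0}(\sum_{k\ge n}a_k)^2\le4\sum_{k\ge0}(k+1)^2a_k^2$.*

**Lemma 2.4** [19] *A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant.*

## 3 The algorithm and its convergence

Throughout, (A1)–(A3) hold, $S$ is nonexpansive, $\Omega\ne\emptyset$, $\alpha_n=1/(n+2)$, and $\beta_n\in[0,b]$ with $0<b<1$.

**Algorithm 3.1** [1]

**(Step 0)** Choose $x_0\in H$, $\lambda_0>0$ and $\mu\in(0,1)$.

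**(Step 1)** Let $y_n$ minimize $\lambda_nf(x_n,\cdot)+\frac12\|\cdot-x_n\|^2$ over $C$.

**(Step 2)** Select $w_n\in\partial_2f(x_n,y_n)$ such that $C$ is contained in
$$T_n=\{v\in H:\langle x_n-\lambda_nw_n-y_n,v-y_n\rangle\le0\}.$$
Let $z_n$ minimize $\lambda_nf(y_n,\cdot)+\frac12\|\cdot-x_n\|^2$ over $T_n$.

**(Step 3)** Put $t_n=\alpha_nx_0+(1-\alpha_n)z_n$ and $x_{n+1}=\beta_nz_n+(1-\beta_n)St_n$. With
$$e_n^2=\|x_n-y_n\|^2+\|z_n-y_n\|^2,\qquad\Delta_n=f(x_n,z_n)-f(x_n,y_n)-f(y_n,z_n),$$
set
$$\lambda_{n+1}=\begin{cases}\min\{\lambda_n,\ \mu e_n^2/(2\Delta_n)\},&\Delta_n>0,\\ \lambda_n,&\Delta_n\le0.\end{cases}\tag{2}$$

By [1, Remark 3.2 and Lemma 3.1], the algorithm is well defined and $\lambda_n$ decreases to a limit $\lambda_\infty\ge\min\{\lambda_0,\mu/(2\max\{c_1,c_2\})\}$. Write
$$x^*=P_\Omega x_0,\qquad D=\|x_0-x^*\|,\qquad r_n=\|x_n-Sx_n\|,\qquad\alpha_n'=(1-\beta_n)\alpha_n.$$
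Fix $\Lambda\ge1$ with $\lambda_0\max\{c_1,c_2\}\le\Lambda$, so that $\lambda_0/\lambda_\infty\le2\Lambda/\mu$. For $s\ge0$, consider the condition
$$1-\lambda_\infty/\lambda_n\le\Lambda(n+2)^{-s}\quad\forall n\ge0.\tag{$R_s$}$$
Condition $(R_0)$ always holds, and constant steps satisfy every $(R_s)$. In this section, $K$ denotes constants depending only on $\mu,b,\Lambda$.

**Lemma 3.1** *The points $x_n,y_n,z_n,t_n$ lie within distance $KD$ of $x^*$. There are numbers $0\le\varepsilon_n\le Ke_n^2$ with $\sum\varepsilon_n\le KD^2$ such that*
$$\|z_n-q\|^2\le\|x_n-q\|^2-(1-\mu)e_n^2+2\lambda_nf(y_n,q)+\varepsilon_n\quad\forall q\in C,\tag{3}$$
$$(1-\mu)e_n^2\le\|x_n-x^*\|^2-\|x_{n+1}-x^*\|^2+\alpha_nD^2+\varepsilon_n.\tag{4}$$

*Proof* As in [1], the optimality of $z_n$ and the choice of $w_n$ give, for $v\in T_n$,
$$\lambda_n(f(y_n,v)-f(y_n,z_n))\ge\langle x_n-z_n,v-z_n\rangle,\tag{5}$$
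$$\lambda_n(f(x_n,v)-f(x_n,y_n))\ge\langle x_n-y_n,v-y_n\rangle.\tag{6}$$
Add (5) at $v=q$ to (6) at $v=z_n$, and use $2\lambda_{n+1}\Delta_n\le\mu e_n^2$. This gives (3) with $\varepsilon_n=\mu(\lambda_n/\lambda_{n+1}-1)e_n^2$.

Put $\vartheta=1/(6\Lambda)$, $X=\|x_n-x^*\|$, $Y=\|y_n-x^*\|$ and $v=x^*+\vartheta(y_n-x^*)$. By (6) at $x^*$, convexity, (A2) and $f(v,x^*)\le0$,
$$\vartheta(Y^2-XY)\le\lambda_n(f(x_n,x^*)-f(x_n,v))\le\Lambda(2X^2+3\vartheta^2Y^2).$$
Thus $Y\le KX$. Now take $v=y_n+\vartheta(z_n-y_n)$. Convexity and (5) at $y_n$ give $\lambda_nf(y_n,v)\le\vartheta\langle x_n-z_n,z_n-y_n\rangle$. Subtracting this from (6) and using (A2), we get
$$\vartheta\|z_n-y_n\|^2\le\Lambda(\|x_n-y_n\|^2+\vartheta^2\|z_n-y_n\|^2).$$
Hence $\|z_n-x^*\|\le KX$ for every $n$.

By (3), $\|z_n-x^*\|\le X$ unless $\lambda_{n+1}<\mu\lambda_n$, which happens at most $K$ times. Since $\|x_{n+1}-x^*\|\le\max\{D,\|z_n-x^*\|\}$, the distance bounds follow. The bounds on $\varepsilon_n$ follow from $\sum(\lambda_n/\lambda_{n+1}-1)\le\lambda_0/\lambda_\infty$. Finally, (3) and $\|x_{n+1}-x^*\|^2\le\|z_n-x^*\|^2+\alpha_nD^2$ give (4). □

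The next lemma shows that means of the iterates are approximate solutions. Its fixed point estimate adapts the argument behind Baillon's ergodic theorem [15].

**Lemma 3.2** *Let $\pi_k\ge0$ be finitely supported, with $\sum\pi_k(1-\beta_k)=1$. Put*
$$\bar y=\sum\pi_k(1-\beta_k)y_k,\qquad\mathsf v=\pi_0+\sum|\pi_{k+1}-\pi_k|+\sum\pi_k\alpha_k.$$
*Then $\sum\pi_ke_k\le KD\sqrt{\mathsf v}$ and $\|\bar y-S\bar y\|^2\le KD^2\sqrt{\mathsf v}$. Under (M),*
$$\lambda_0f(q,\bar y)\le KD(D+\|q-x^*\|)\sqrt{\mathsf v}\quad\forall q\in C.$$

*Proof* We have $\sum\pi_k\le K$ and $\max\pi_k\le\mathsf v\le K$. Summation by parts in (4) gives $\sum\pi_ke_k^2\le KD^2\mathsf v$. The first estimate follows by the Cauchy–Schwarz inequality.

Next,
$$\|x_{k+1}-S\bar y\|^2\le\beta_k\|z_k-S\bar y\|^2+(1-\beta_k)\|t_k-\bar y\|^2.$$
The points $x_k,z_k,t_k$ are within $K(e_k+D\alpha_k)$ of $y_k$. Therefore
$$(1-\beta_k)\big(\|y_k-S\bar y\|^2-\|y_k-\bar y\|^2\big)\le\|x_k-S\bar y\|^2-\|x_{k+1}-S\bar y\|^2+KD(e_k+D\alpha_k).$$
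Multiply by $\pi_k$ and sum. The left side becomes $\|\bar y-S\bar y\|^2$, and the right side is at most $KD^2\sqrt{\mathsf v}$.

Under (M), inequality (3) gives
$$2\lambda_kf(q,y_k)\le\|x_k-q\|^2-\|z_k-q\|^2+\varepsilon_k\le K(D+\|q-x^*\|)e_k.$$
The last estimate follows from the convexity of $f(q,\cdot)$. □

**Theorem 3.1** *If (A4) or (M) holds, then $x_n\to x^*$ strongly.*

*Proof* Combining (3) with
$$\|t_k-x^*\|^2\le(1-\alpha_k)\|z_k-x^*\|^2+2\alpha_k\langle x_0-x^*,t_k-x^*\rangle$$
gives
$$\|x_{k+1}-x^*\|^2\le(1-\alpha_k')\|x_k-x^*\|^2+2\alpha_k'\langle x_0-x^*,t_k-x^*\rangle+\varepsilon_k.\tag{7}$$
For $k\le n$, let $\pi_k=\alpha_k\prod_{j=k+1}^n(1-\alpha_j')$. These weights are nonincreasing in $k$. As $n\to\infty$, we have $\pi_0\to0$ and $\sum_{k\le n}\pi_k(1-\beta_k)\to1$. After normalization, they therefore define means $\bar y_n$ with $\mathsf v\to0$. Iterating (7) and using Lemma 3.2 yields
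$$\|x_{n+1}-x^*\|^2\le2\langle x_0-x^*,\bar y_n-x^*\rangle+o(1).$$
Since $x^*=P_\Omega x_0$, it suffices to show that each weak cluster point $p$ of $\{\bar y_n\}$ lies in $\Omega$.

Lemma 3.2 and the demiclosedness of $I-S$ give $p\in F(S)$. Under (M), Lemmas 3.2 and 2.1 give $p\in EP(f)$.

Under (A4), passing to the limit in (6) shows that any weak limit of points $y_{k_i}$ with $e_{k_i}\to0$ lies in $EP(f)$. By weak compactness, for each $g\in H$ and $\epsilon>0$ there is then a number $K'$ such that
$$\langle g,y_k\rangle\le\sup_{q\in EP(f)}\langle g,q\rangle+\epsilon+K'e_k\quad\forall k.$$
Averaging gives $\langle g,p\rangle\le\sup_{q\in EP(f)}\langle g,q\rangle$ for all $g$. Hence $p\in EP(f)$. □

**Remark 3.2** Quasi-nonexpansiveness, which suffices in [1], is not enough here. Take $f=0$, $C=H=\mathbb R^2$, $\beta_n=0$ and
$$S(p,q)=\min\{(|p|+|q|)/2,\ 2|q|\}\,(1,-\operatorname{sgn}q).$$
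This mapping is continuous, $F(S)=\{0\}$, and $\|Sx\|\le\|x\|$. From $x_0=(1,1)$, induction gives the divergent sequence $x_n=\frac{1+\lceil n/2\rceil}{n+1}(1,(-1)^n)$.

**Theorem 3.2** *Under (M),*
$$\sum_{n\ge0}\frac{r_n^2}{(n+2)\log(n+2)}\le KD^2.$$

*Proof* Let $m_j=2^{2^j}$, $W_j=\{n:m_j\le n+2<m_{j+1}\}$ and $\Gamma_j=\sum_{W_j}\alpha_n'$. For $n\in W_j$, the quantities $\Gamma_j$, $2^j$ and $\log(n+2)$ are comparable. Apply Lemma 3.2 with $\pi_n=\alpha_n/\Gamma_j$ on $W_j$, for which $\mathsf v\le K/m_j$. Call the mean $\bar y_j$ and put $h_j=\|x_0-\bar y_j\|^2\le KD^2$.

Fix $j$ and let $q=\bar y_{j+3}$. Since $m_{j+3}=m_{j+1}^4$,
$$\|q-Sq\|\le KD/m_{j+1},\qquad\lambda_nf(y_n,q)\le KD^2/m_{j+1}.$$
Combine these bounds with (3) and the identity
$$\|t_n-q\|^2=(1-\alpha_n)\|z_n-q\|^2+\alpha_n\|x_0-q\|^2-\alpha_n(1-\alpha_n)\|x_0-z_n\|^2.$$
We obtain
$$\begin{aligned}\alpha_n'\|x_n-q\|^2\le{}&\|x_n-q\|^2-\|x_{n+1}-q\|^2+\alpha_n'\big(h_{j+3}-\|x_0-y_n\|^2\big)\\&+\varepsilon_n+KD\alpha_n(e_n+D\alpha_n)+KD^2/m_{j+1}.\end{aligned}$$
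The second line sums over $W_j$ to at most $KD^2$, because $|W_j|\le m_{j+1}$ and $\sum_{W_j}\alpha_ne_n\le KD\Gamma_jm_j^{-1/2}$. By convexity, $\sum_{W_j}\alpha_n'\|x_0-y_n\|^2\ge\Gamma_jh_j$. As $r_n\le2\|x_n-q\|+\|q-Sq\|$, it follows that
$$\Gamma_j^{-1}\sum_{W_j}\alpha_n'r_n^2\le KD^22^{-j}+8(h_{j+3}-h_j).$$
Summing over $j$ proves the theorem. □

If the steps settle quickly, the logarithm can be removed. We compare the iterates with a path of Browder type [16].

**Theorem 3.3** *Assume (M), $(R_{1/2})$ and $\beta_n=0$. Then $\sum_{n\ge0}r_n^2/(n+2)\le KD^2$.*

*Proof* Take $\mathcal J$ from Lemma 2.2 with $\lambda=\lambda_\infty$. Let $p_n$ be the fixed point of the contraction $p\mapsto S(\alpha_nx_0+(1-\alpha_n)\mathcal Jp)$. Put $q_n=\mathcal Jp_n$ and $v_n=p_n-q_n$. From
$$\|q_n-x^*\|^2+\|v_n\|^2\le\|p_n-x^*\|^2\le\alpha_nD^2+(1-\alpha_n)\|q_n-x^*\|^2$$
we get $\|q_n-x^*\|\le D$ and $v_n\to0$. With $h_n=(1-\alpha_n)\|q_n-x_0\|^2\le4D^2$, we also have
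$$\begin{aligned}\|q_{n+1}-q_n\|^2+\|v_{n+1}-v_n\|^2&\le\|(1-\alpha_{n+1})(q_{n+1}-x_0)-(1-\alpha_n)(q_n-x_0)\|^2\\&=\frac{n+1}{n+3}\|q_{n+1}-q_n\|^2+\frac{h_{n+1}-h_n}{(n+2)(n+3)}.\end{aligned}$$
Multiply by $(n+2)(n+3)$, sum, and apply Lemma 2.3 to $\|v_{k+1}-v_k\|$. This gives
$$\sum\alpha_n^{-1}\|p_{n+1}-p_n\|^2\le4D^2,\qquad\sum\|v_n\|^2\le16D^2.\tag{8}$$

Let $\vartheta_n=\lambda_n/\lambda_\infty-1\le K\sqrt{\alpha_n}$. Monotonicity gives $\lambda_nf(y_n,q_n)\le-(1+\vartheta_n)\langle v_n,y_n-q_n\rangle$. Substituting into (3), we find
$$\|z_n-q_n\|^2\le\|x_n-p_n\|^2-(1-\mu)e_n^2+K\|v_n\|e_n+2\vartheta_n\|v_n\|\|z_n-q_n\|+\varepsilon_n.$$
By Young's inequality,
$$(1-\alpha_n/2)\|z_n-q_n\|^2\le\|x_n-p_n\|^2+K\|v_n\|^2+\varepsilon_n.$$
Since $\|x_{n+1}-p_n\|\le(1-\alpha_n)\|z_n-q_n\|$ and $1-\alpha_n\le(1-\alpha_n/2)^2$,
$$\|x_{n+1}-p_{n+1}\|^2\le(1-\alpha_n/2)\|x_n-p_n\|^2+K\|v_n\|^2+\varepsilon_n+\alpha_n^{-1}\|p_{n+1}-p_n\|^2.$$
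Thus $\sum\alpha_n\|x_n-p_n\|^2\le KD^2$ by (8). To finish, note that $r_n\le2\|x_n-p_n\|+2\alpha_nD+\|v_n\|$. □

**Remark 3.3** If $\beta_n\ge a>0$, the term $a(1-b)\|St_n-z_n\|^2$ can be added to the left of (4), as in [1, (20)]. Also, $r_n\le\|St_n-z_n\|+K(e_n+D\alpha_n)$. Summing from $n$ to $2n$ gives $\min_{k\le2n}r_k^2\le KD^2/(an)$, which is the first row of the table.

## 4 Worst-case examples

We first construct slow trajectories with prescribed steps, and then make rule (2) produce those steps. Fix
$$\gamma=\mu/100,\qquad\delta=\gamma/64,\qquad\kappa=2\gamma^2.$$
In this section, $c,K>0$ and all implied constants depend only on $\mu$, unless stated otherwise. The iteration with prescribed steps is
$$y_n=x_n-\lambda_nBx_n,\quad z_n=x_n-\lambda_nBy_n,\quad x_{n+1}=U\big(\alpha_nx_0+(1-\alpha_n)z_n\big).\tag{9}$$

**The basic block.** Take parameters $N\ge16$ and $\eta,\lambda^*\in[0,1]$, and put $\theta=N^{-1/2}$. Points have the form
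$$x=(\zeta,\zeta',p,\sigma,h,v)\in\mathbb R^2\times\mathbb R^2\times\mathbb R^3\times\ell^2,\qquad\zeta=(\rho,\nu).$$
Let $J(\rho,\nu)=(\nu,-\rho)$ and $R=(I-\lambda^*\eta J)^{-1}$. Define
$$\phi(x)=\tfrac12\big[(\theta\nu-p)^2+h^2+(\sigma-h-p)_+^2+(h-\sigma-p)_+^2\big],$$
$$Bx=\nabla\phi(x)+\big(\eta J(\zeta+\zeta'),\ \eta J(\zeta+\zeta'),\ 0,0,0,0\big),$$
$$Ux=\Big(R\zeta,\ 0,\ 0,\ -\frac{\sigma-\kappa h}{\sqrt{1+\kappa^2}},\ 0,\ \Big(\frac{\kappa\sigma+h}{\sqrt{1+\kappa^2}},v\Big)\Big).$$
The last component of $U$ shifts $v$ to the right and inserts a new first entry. The starting point has $\zeta_0=(1,1)$, $\sigma_0=\gamma\theta/512$, and all other coordinates zero.

The operator $B$ is the sum of a convex gradient and a skew operator. It is monotone, positively homogeneous and $11$-Lipschitz. The mapping $U$ is linear and nonexpansive. Its range and $x_0$ lie in $V=\{\zeta'=0,\ p=h=0\}$. For $x\in V$,
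$$Bx=\big(\eta J\zeta+(0,\theta^2\nu),\ \eta J\zeta,\ -\theta\nu-|\sigma|,\ \sigma,\ -\sigma,\ 0\big),$$
and consequently
$$\|Bx\|\le4\|P_{V^\perp}Bx\|,\quad|\theta\nu|\le2\|Bx\|,\quad|\sigma|\le\min\{\|Bx\|,\|x-Ux\|\}.\tag{10}$$

The idea is that the rotations caused by $B$ and $U$ nearly cancel, leaving an angle of about $\eta(\lambda_n-\lambda^*)$. A slowly decreasing step can therefore keep $\theta\nu_n$ of order $n^{-1/2}$ for a long time. This sustains an alternating coordinate $\sigma_n$ of the same order. The shift collects about $n$ such terms, which produces a residual of order one.

**Lemma 4.1** *Let $0<\tau\le1/4$, and let $N_0\ge16$ be sufficiently large in terms of $\mu$ and $\tau$. Suppose that*
$$N_0\le N\le N'\le N^{1+\tau},\qquad\eta\le N^{-1/2-\tau},\qquad\lambda_n\in[\gamma,6\gamma/5].$$
*Put $u_n=\sqrt{N/(N+n)}$ and $g_n=\eta(\lambda_n-\lambda^*)$, and assume*
$$0\le g_n\le4\delta\alpha_n/u_n\quad(n\le N'),\qquad g_n\ge\delta u_n/N\quad(2N<n\le N').\tag{11}$$
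*Then (9) satisfies $|\sigma_n|\ge c(N+n)^{-1/2}$ for $n\le N'$, and $\|x_n-Ux_n\|\ge c$ for $N\le n\le N'$.*

*Proof* **One step.** Let $x\in V$ have $\sigma\ge0$ and $P=\theta\nu\ge0$, and use the step $\lambda$. The $(p,\sigma,h)$-coordinates of $y$ are $(\lambda(P+\sigma),(1-\lambda)\sigma,\lambda\sigma)$. With $E=((1-3\lambda)\sigma-\lambda P)_+$, the $(\sigma,h)$-coordinates of $z$ are
$$\sigma_z=\sigma-\lambda E,\qquad h_z=-\lambda^2\sigma+\lambda E.$$
Hence
$$\Phi(\sigma,P):=\frac{\sigma_z-\kappa h_z}{\sqrt{1+\kappa^2}}=\frac{(1+\kappa\lambda^2)\sigma-\lambda(1+\kappa)E}{\sqrt{1+\kappa^2}},\qquad\kappa\sigma_z+h_z\ge\frac\kappa4\sigma.\tag{12}$$
The case $\sigma\le0$ follows by changing the signs of $\sigma$ and $h$. The function $\Phi$ is positively homogeneous and nondecreasing in both arguments. For $\lambda\in[\gamma,6\gamma/5]$,
$$\Phi(1,1)\le1-\frac\gamma2,\qquad\Phi(\sigma,P)\ge G\min\{\sigma,\gamma P\},\qquad G=\frac{1+2\gamma^4}{\sqrt{1+4\gamma^4}}>1.\tag{13}$$

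**Induction.** Put $a_n=(-1)^n\sigma_n$, $m=1/256$ and $M=4/\gamma$. We prove that, for $n\le N'$,
$$\tfrac12\le\rho_n\le\tfrac54,\qquad mu_n\le\nu_n\le Mu_n,\qquad0<a_n\le M\theta u_n.\tag{14}$$
This holds at $n=0$. Assume it up to $n$. We shall use
$$(1-\alpha_n/2)u_n\le u_{n+1}\le u_n,\qquad u_n\ge(n+1)^{-1/2}.$$

Let $\bar\eta=N^{-1/2-\tau}\ge\max\{\eta,\theta^2\}$. The $\zeta$-coordinate of $z_n$ is
$$(I-\lambda^*\eta J)\zeta_n-g_nJ\zeta_n-\lambda_n\theta\big(0,\ (1-\lambda_n)\theta\nu_n-\lambda_na_n\big)+O(\bar\eta^2).$$
The two middle terms are $O(\bar\eta)$, and $R=I+O(\bar\eta)$. Also $\bar\eta^2\le3N^{-\tau}\alpha_n$. For large $N_0$, all errors can therefore be absorbed into the anchor term:
$$\begin{aligned}\rho_{n+1}&=\alpha_n\xi_n+(1-\alpha_n)(\rho_n-g_n\nu_n),\\ \nu_{n+1}&=\alpha_n\xi_n'+(1-\alpha_n)\Big[\Big(1-\frac{\lambda_n(1-\lambda_n)}N\Big)\nu_n+g_n\rho_n+\lambda_n^2\theta a_n\Big],\end{aligned}$$
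with $\xi_n,\xi_n'\in[3/4,5/4]$. Since $0\le g_n\nu_n\le\alpha_n/4$, the bounds on $\rho_{n+1}$ follow.

For the upper bound on $\nu_{n+1}$, we have
$$\nu_{n+1}\le\frac{2\alpha_n}{u_n}+(1-\alpha_n)\Big(1-\frac\gamma{2N}\Big)Mu_n\le\Big(1-\frac{\alpha_n}2\Big)Mu_n\le Mu_{n+1}.$$
The middle inequality holds because $Mu_n\big(\frac12+\frac{\gamma(n+1)}{2N}\big)\ge\frac{M\gamma}{2u_n}=\frac2{u_n}$. For the lower bound,
$$\nu_{n+1}\ge\tfrac34\alpha_n+(1-\alpha_n)\big(mu_n-2\gamma mu_n/N+g_n/2\big)\ge mu_n.$$
Indeed, $2\gamma mu_n/N$ is at most $\alpha_n/2$ when $n\le2N$, and at most $g_n/2$ when $n>2N$.

With $\sigma'=\sigma_0/\sqrt{1+\kappa^2}$, the remaining recursion is
$$(n+2)a_{n+1}=(n+1)\Phi(a_n,\theta\nu_n)+(-1)^n\sigma'.$$
By (13) and $\sigma_0\le\frac\gamma2M\theta(n+1)u_n$, we get $a_{n+1}\le(1-\alpha_n)M\theta u_n\le M\theta u_{n+1}$. Define $\tilde a_n=(n+1)a_n$ for even $n$ and $\tilde a_n=(n+1)a_n-\sigma'$ for odd $n$. Since $\gamma\theta\nu_n\ge2\sigma_0u_n$ and $(n+1)u_n\ge1$, (13) gives
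$$\tilde a_{n+1}\ge\min\{G\tilde a_n,\ \sigma_0(n+1)u_n\},\qquad\tilde a_0=\sigma_0.$$
In particular $a_{n+1}>0$, which proves (14). Iterating the last inequality, and using $n+1\le(k+1)(n-k+1)$, we obtain
$$\tilde a_n\ge\frac{\sigma_0}2\min_{k\le n}G^{n-k}(k+1)u_k\ge\frac{\sigma_0}2(n+1)u_n\inf_{i\ge0}\frac{G^i}{i+1}.$$
Thus $a_n\ge c\theta u_n=c(N+n)^{-1/2}$.

**The residual.** Let $o_k$ be the entry inserted into $v$ at step $k$. By (12),
$$(-1)^ko_k\sqrt{1+\kappa^2}\ge\frac\kappa8a_k-\kappa\alpha_k\sigma_0.$$
Since $\alpha_k/u_k\le(k+1)^{-1/2}$, for large $N_0$ we have $(-1)^ko_k\ge c(N+k)^{-1/2}$ whenever $N/2\le k\le N'$.

The $(n-k)$th entry of the $v$-coordinate of $x_n$ is $(k+2)o_k/(n+1)$. If $N\le n\le N'$ and $n/2\le k\le n-2$, the corresponding entry of $x_n-Ux_n$ has absolute value
$$\frac{|(k+2)o_k-(k+3)o_{k+1}|}{n+1}\ge\frac c{\sqrt n}.$$
There are at least $n/4$ such entries, so $\|x_n-Ux_n\|\ge c$. □

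We now realize prescribed steps through rule (2). To do so, we add a component normal to $C$, which changes $\Delta_n$ but does not affect monotonicity on $C$.

**Lemma 4.2** *Let $B$ be monotone and $11$-Lipschitz on a Hilbert space $H_0$, let $U$ be nonexpansive, and let $B0=U0=0$ and $\|x_0\|\le2$. Suppose that a closed subspace $V$ contains $x_0$ and the range of $U$, and that $\|Bx\|\le4\|P_{V^\perp}Bx\|$ on $V$. Consider (9) with*
$$\lambda_n\in[\gamma,6\gamma/5],\qquad0\le\lambda_n-\lambda_{n+1}\le(n+2)^{-5/4},$$
*and assume that $Bx_n\ne0$ whenever $\lambda_{n+1}<\lambda_n$. Put*
$$H=H_0\oplus\mathbb R^2,\qquad C=H_0\times\mathbb R\times\{0\},\qquad\chi_n=\sum_{k\ge n}(k+2)^{-5/4}.$$
*Then there are a nonexpansive $S$ and an $L$-Lipschitz operator $A$, monotone on $C$, such that:*

*(i) $L\ge200$ depends only on $\mu$, and $0\in\Omega$;*

*(ii) Algorithm 3.1 with $\beta_n=0$ generates the iterates $(x_n,\chi_n,0)$ and the steps $\lambda_n$;*

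*(iii) $1\le D\le6$ and $r_n\ge\|x_n-Ux_n\|$.*

*Proof* The numbers $\chi_n'=\alpha_n\chi_0+(1-\alpha_n)\chi_n$ tend to zero and satisfy
$$\chi_n'-\chi_{n+1}'\ge\frac{n+2}{n+3}(n+2)^{-5/4}\ge\chi_{n+1}-\chi_{n+2}.$$
Interpolate linearly between the values $U_*(\chi_n')=\chi_{n+1}$, and extend by $0$ on $(-\infty,0]$ and by $\chi_1$ on $[\chi_0,\infty)$. The resulting map $U_*$ is nonexpansive, and its only fixed point is $0$.

Put $a_n=\|Bx_n\|$ and $d_n=\|Bx_n-By_n\|\le\mu a_n/4$. We have
$$\|z_n\|^2=\|x_n\|^2-2\lambda_n\langle By_n,y_n\rangle+\lambda_n^2(d_n^2-a_n^2)\le\|x_n\|^2.$$
Hence $\|x_n\|\le2$ and $a_n\le22$. Write $\hat x_n=(x_n,\chi_n)$, $\hat y_n=(y_n,\chi_n)$ and $Q_n=d_n^2+\mu^2a_n^2/4$. Define
$$\psi(\hat y_n)=-\frac\mu2a_n,\qquad\psi(\hat x_n)=\frac{\lambda_n}{\lambda_{n+1}}\,\frac{a_n^2+Q_n}{a_n}-\frac{2Q_n}{\mu a_n},$$
with both values zero if $a_n=0$. Since $Q_n\le\frac5{16}\mu^2a_n^2$, we have $\frac38a_n\le\psi(\hat x_n)\le2a_n$.

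We check that these data are Lipschitz. Both $|\lambda_n-\lambda_k|$ and $|\lambda_{n+1}-\lambda_{k+1}|$ are at most $|\chi_n-\chi_k|$. Thus
$$\|\lambda_nBx_n-\lambda_kBx_k\|\le\tfrac14\|x_n-x_k\|+22|\chi_n-\chi_k|,$$
so $\|\hat x_n-\hat x_k\|$ and $\|\hat y_n-\hat y_k\|$ are comparable. It follows that $a_n$, $d_n$ and $\lambda_n/\lambda_{n+1}$ are bounded $K$-Lipschitz functions of $\hat x_n$, and also of $\hat y_n$. The function $d^2/a$ is Lipschitz on $\{0\le d\le a\}$. Therefore $\psi$ is $K$-Lipschitz on each of the two families of points.

Between the families, $\|\hat x_n-\hat y_k\|\ge\operatorname{dist}(y_k,V)\ge\gamma a_k/4$. Hence
$$|\psi(\hat x_n)-\psi(\hat y_k)|\le K\|\hat x_n-\hat x_k\|+3a_k\le K\|\hat x_n-\hat y_k\|.$$
Extend $\psi$ to $H_0\oplus\mathbb R$ by Lemma 2.4, and set
$$A(x,\chi,\xi)=(Bx,0,\psi(x,\chi)),\qquad S(x,\chi,\xi)=(Ux,U_*\chi,0).$$
Then $A$ is monotone on $C$, and (i) holds.

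Suppose the algorithm is at $(x_n,\chi_n,0)$ with step $\lambda_n$, and $a_n>0$. Step 1 gives $(y_n,\chi_n,0)$. Since $\psi(\hat x_n)>0$, we have $T_n=\{\xi\ge0\}$, and Step 2 gives $(z_n,\chi_n,\lambda_n\mu a_n/2)$. Consequently,
$$e_n^2=\lambda_n^2(a_n^2+Q_n),\qquad\Delta_n=\lambda_n\Big(Q_n+\frac\mu2a_n\psi(\hat x_n)\Big)=\frac{\mu e_n^2}{2\lambda_{n+1}}.$$
Rule (2) therefore returns $\lambda_{n+1}$. If $a_n=0$, Steps 1 and 2 do not move the point, and the step is unchanged, as prescribed. In both cases Step 3 gives $(x_{n+1},\chi_{n+1},0)$. This proves (ii). Part (iii) follows from the form of $S$, from $F(U_*)=\{0\}$, and from $1\le\chi_0\le4$. □

Put $\mathcal L_n=\log(n+2)$ if $s<1/2$, and $\mathcal L_n=1$ if $s\ge1/2$. The next theorem is a converse to Theorems 3.2 and 3.3: every nonincreasing profile that they allow bounds some residual sequence from below.

**Theorem 4.1** *Let $\mu\in(0,1)$ and $s\ge0$. Let $\omega_n\ge0$ be nonincreasing, with $\omega_0>0$ and*
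$$\sum_{n\ge0}\frac{\omega_n^2}{(n+2)\mathcal L_n}\le1.$$
*There is a problem (1) with $f(x,y)=\langle Ax,y-x\rangle$, where $A$ is $L(\mu)$-Lipschitz on $H$ and monotone on $C$, $S$ is nonexpansive and $\Omega\ne\emptyset$, with the following property. For some $x_0\notin\Omega$ and $\lambda_0\le1$, Algorithm 3.1 with $\beta_n=0$ satisfies $(R_s)$ and*
$$r_n\ge c(\mu,s)\,D\,\omega_n\quad\forall n\ge0.$$
*If $\omega_n$ is eventually zero, $H$ can be taken finite-dimensional.*

*Proof* In this proof, $c$ and $K$ may also depend on $s$. We choose blocks with parameters $N_j,\eta_j,\lambda_j^*$, $j\ge0$, to which Lemma 4.1 applies with $N'=N_{j+1}$.

**Case 1: $s<1/2$.** Let
$$\tau=\min\{1/4,\ 1/2-s\},\qquad N_{j+1}=N_j^{1+\tau},\qquad\eta_j=N_j^{-1/2-\tau}.$$
Write $N(t)=N_j$ for $t\in[N_j,N_{j+1})$, and $\hat n=\max\{n,N_0\}\ge\frac34(n+2)$. Define
$$\lambda(t)=\gamma+\frac\delta2\int_t^\infty N(w)^\tau w^{-3/2}\,dw,\qquad\lambda_n=\lambda(\hat n),\qquad\lambda_j^*=\lambda(N_j)-\delta N_j^{\tau-1/2}.$$
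Since $N(w)\le w$,
$$0\le\lambda_n-\gamma\le2\delta\hat n^{\tau-1/2},\qquad0\le\lambda_n-\lambda_{n+1}\le(n+2)^{-5/4}.$$
In particular, $\lambda_n\in[\gamma,33\gamma/32]$ and $(R_s)$ holds. Put $g_n=\eta_j(\lambda_n-\lambda_j^*)$. For $N_j\le n\le N_{j+1}$, integration gives $g_n=\delta/\sqrt{N_jn}$. For $n<N_j$,
$$0\le g_n\le\delta/N_j+2\delta\eta_j\hat n^{\tau-1/2}\le3\delta/\hat n\le4\delta\alpha_n.$$
Thus (11) holds in every block.

**Case 2: $s\ge1/2$.** Take $\tau=1/4$, $N_{j+1}=2N_j$, $\eta_j=\lambda_j^*=0$ and $\lambda_n=\gamma$. Then (11) is immediate.

In both cases, for large $N_0$,
$$\sum_{N_j\le n<N_{j+1}}\frac1{(n+2)\mathcal L_n}\ge c\quad\forall j.$$
Let $\varpi_0=\omega_0$ and $\varpi_j=\omega_{\lceil N_j\rceil}$ for $j\ge1$. Since $\omega_n$ is nonincreasing, $\sum\varpi_j^2\le K$.

Let $B$ and $U$ now denote the orthogonal direct sums of the block mappings. Multiply the starting point of block $j$ by $\varpi_j/\sqrt K$, so that $\|x_0\|\le2$. By homogeneity, its whole trajectory is multiplied by that factor. Apply Lemma 4.1 and (10) to block $j$ when $N_j\le n<N_{j+1}$, and to block $0$ when $n<N_0$. We get
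$$\|x_n-Ux_n\|\ge c\,\omega_n\quad\forall n,\qquad Bx_n\ne0\ \text{ whenever }\omega_n>0.$$

If $\omega_n$ has a last positive term, at index $\bar n$, we make three changes. We discard the blocks of weight zero, keep only the first $\bar n+1$ entries of each $v$, and freeze the step at $\lambda_{\bar n}$ from time $\bar n$ on. This preserves $(R_s)$ and everything up to time $\bar n$, and the space becomes finite-dimensional.

In Case 1, Lemma 4.2 completes the proof. In Case 2, take $C=H$, $A=B$ and $S=U$. Since $11\gamma\le\mu$, rule (2) keeps the step constant, and the algorithm coincides with (9). □

**Corollary 4.1** *Fix $\mu\in(0,1)$, $s\ge0$ and $\Lambda\ge L(\mu)$. Consider all runs, in all Hilbert spaces, that satisfy the standing assumptions of Sect. 3 together with (M), $(R_s)$, $\beta_n=0$ and $D>0$. For $n\ge3$,*
$$\sup\ \min_{k\le n}\frac{r_k}D\ \asymp\ \begin{cases}(\log\log n)^{-1/2},&s<1/2,\\(\log n)^{-1/2},&s\ge1/2,\end{cases}$$
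*with constants depending only on $\mu,s,\Lambda$. The lower bounds hold already for finite-dimensional problems satisfying (A1)–(A4).*

*Proof* Theorems 3.2 and 3.3 give the upper bounds. For the lower bounds, apply Theorem 4.1 with $\omega_k=(\sum_{i\le n}\alpha_i/\mathcal L_i)^{-1/2}$ for $k\le n$ and $\omega_k=0$ for $k>n$. □

**Remark 4.1** The case $s=0$ places no restriction on the steps produced by (2), and it also limits what can be proved under the hypotheses of [1]. In the example for horizon $n$, we have $\psi(\hat x_k)>0$ and $\Delta_k>0$ for $k\le n$. The first $n$ iterates with $\beta_k\equiv\beta$ therefore depend continuously on $\beta$ at $0$, so the lower bound persists for sufficiently small $\beta>0$. Together with Theorem 3.2, this shows that $(\log\log n)^{-1/2}$ is the best rate in our monotone setting that is uniform in the lower bound $a$ on the averaging weights.

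Finally, the slow examples become easy when the Lipschitz constant is used to choose the step.

**Theorem 4.2** *Take any problem constructed in Theorem 4.1 with $s<1/2$. Run Algorithm 3.1 from the same $x_0$, with $\beta_n=0$ and $\lambda_0=\mu/L$. Then $r_n\le K(\mu)Dn^{-1/16}$ for all $n\ge1$.*

*Proof* The step stays equal to $\lambda=\mu/L\le\gamma/2$. The sets $T_n$ constrain only the last coordinate, which $S$ erases. Hence the blocks follow (9) independently. The coordinate $\chi_n$ contributes $O(n^{-1/4})$ to the residual, and $D\ge1$. It therefore suffices to treat one unscaled block, uniformly in $N$. In that block, $\|x_k\|\le2$ and $N^{-3/4}\le\eta\le\theta$.

**Case 1: $n\le N^{7/8}$.** The $(\sigma,h)$-coordinates of $z_k$ depend on $\zeta_k$ only through $\theta\nu_k$, and this dependence is Lipschitz. Formula (12) at $P=0$ thus gives
$$|\sigma_{k+1}|\le(1-\lambda/2)|\sigma_k|+K\theta.$$
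Hence $|\sigma_k|+|o_k|\le K\theta$ for all $k$. As $R=I+O(\theta)$, we get $\|x_n-Ux_n\|^2\le Kn/N\le Kn^{-1/7}$.

**Case 2: $n>N^{7/8}$.** Applying (4) to the block gives $\sum_{k<n}\|Bx_k\|^2\le K\log(n+2)$. By (9) and (10),
$$\zeta_{k+1}-\zeta_k=(\lambda^*-\lambda)\eta RJ\zeta_k+O(\theta\|Bx_k\|+\alpha_k).$$
Here $\lambda^*-\lambda\ge\gamma/4$ and $\|(RJ)^{-1}\|\le2$. Summing over $k<n$, we obtain
$$\frac1n\Big\|\sum_{k<n}\zeta_k\Big\|\le K\log(n+2)\Big(\frac{N^{3/4}}n+\frac{N^{1/4}}{\sqrt n}\Big)\le Kn^{-1/8}.$$
As in (7), $(k+2)\|x_{k+1}\|^2\le(k+1)\|x_k\|^2+2\langle x_0,t_k\rangle$. By (10),
$$\langle x_0,t_k\rangle\le\langle\zeta_0,\zeta_k\rangle+K(\|Bx_k\|+\alpha_k).$$
Another summation gives $\|x_n\|^2\le Kn^{-1/8}$. The result follows because $\|x_n-Ux_n\|\le2\|x_n\|$. □

## 5 Conclusions

For nonexpansive mappings and $\alpha_n=1/(n+2)$, the lower bound on the averaging weights can be removed from the convergence theorem of Yang and Liu. For bifunctions monotone on $C$, removing it raises the dimension-free complexity of the fixed point residual to $\exp(\exp(\Theta(\epsilon^{-2})))$, for fixed and sufficiently large $\Lambda$. One of the two exponentials is due to the self-adaptive steps. Among power laws for the convergence of the steps, $n^{-1/2}$ is the exact threshold at which it disappears.

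These lower bounds concern this algorithm and this anchor sequence. We have not determined whether the doubly exponential bound holds in a fixed dimension, or for operators that are monotone on all of $H$.
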